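# On the Exact and Approximate Complexity of the Production-Transportation Problem with a Fixed Number of Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Production-Transportation problem, (*PTP*), $m$ sources supply $n$ sinks. The objective adds linear shipping costs to a concave function of the supply levels, given by an evaluation oracle. We show that for fixed $m\ge2$, nonnegative costs and $0\le\varepsilon\le1$, the number of evaluations needed to find a $(1+\varepsilon)$-approximate solution is
$$\Theta\big(\min\{n,1/\varepsilon\}^{m-1}+\log n\big).$$
The upper bound needs no Monge assumption. The lower bound holds even for Monge matrices and randomized algorithms. For fixed $m$ and $\varepsilon>0$ our scheme is strongly polynomial and takes $O((n+\varepsilon^{1-m})\log^{2m}n)$ operations. For fixed $m\ge3$ and costs of any sign, we find an exact solution in $O(n^{m-1})$ operations. In the oracle model this exponent is optimal even when the production cost is separable and the matrix has a Monge sequence.

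**Keywords:** Production-Transportation Problem, concave minimization, oracle complexity, approximation scheme, Monge sequence

&nbsp;

Concave minimization over a polyhedron often becomes tractable when the nonlinear part of the objective involves few variables. The *Production-Transportation* problem, (*PTP*), is a basic example. It has $mn$ shipment variables, but only the $m$ supply levels enter the concave production cost $g$. We determine how many evaluations of $g$ it requires for fixed $m$, at every accuracy from a factor of two to exact optimality.

Tuy, Dan and Ghannadan [TDG93] solved the case $m=2$ in $O(n\log n)$ operations. Hochbaum and Hong [HH93] proved that (*PTP*) is *NP*-hard. They also solved it in $O(n^{2m-2})$ operations when $m$ is fixed and the cost matrix has the Monge property. Tuy, Ghannadan, Migdalas and Värbrand [TGMV96] obtained a strongly polynomial algorithm for fixed $m$ without that property.

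The best bounds known to us come from later work in other settings. The zonotope method of Onn and Rothblum [OR04, Theorem 2.6], applied in dimension $m$, gives $O(n^{m-1})$ evaluations and $O(n^m)$ operations. The underlying parametric problem has at most $\binom{m+n-1}{m-1}$ breakpoints, by the count of cells in a tropical hyperplane arrangement; see [DS04] and [DJS12, Theorem 2.9].

Approximation schemes are known for classes of monotone functions of few linear forms over a polytope [GR13, MS13]. Like the approximate Pareto sets of [PY00], they place a geometric grid on the range of the forms. Their bounds therefore contain the bit length of the data raised to a power that grows with $m$. For separable costs, Magnanti and Stratila [MS12] use piecewise linear approximation, and show that a logarithmic dependence on the range is inherent in that approach. Chen, Li and Liang [CLL25] give a scheme parameterized by the number of sources for a different objective, namely fixed charges on the arcs.

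Our principal result is an approximation scheme for nonnegative costs that uses $O(\varepsilon^{1-m}+\log n)$ evaluations for fixed $m$, whatever the magnitudes of the data. The function $g$ need not be separable or monotone. We also give an exact algorithm that, for fixed $m\ge3$, spends constant amortized time on each of $\binom{m+n-1}{m-1}$ candidate solutions. This replaces the exponent $2m-2$ of [HH93], and the exponent $m$ obtained from [OR04], by $m-1$. Finally, we prove that the better of the two algorithms always uses the optimal number of evaluations, up to a factor depending only on $m$.

Section 1 fixes the model and states the main theorem. Section 2 contains the lower bounds. The exact algorithm is given in Section 3 and the approximation scheme in Section 4. Section 5 lists some remaining questions.

## 1. The Problem and the Main Theorem

There are $m\ge2$ sources and $n$ sinks. Sink $j$ has demand $b_j>0$, and a unit shipped from $i$ to $j$ costs $c_{ij}$. The problem is

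$$(PTP)\qquad \min\ g(x_1,\dots,x_m)+\sum_{i=1}^m\sum_{j=1}^n c_{ij}x_{ij}$$
$$\sum_{j=1}^n x_{ij}=x_i,\qquad \sum_{i=1}^m x_{ij}=b_j,\qquad x_{ij}\ge0\qquad\text{for all } i,j.$$

Put $B=\sum_jb_j$. The set of *production plans* is $D=\{x\in\mathbf R^m: x\ge0,\ \sum_ix_i=B\}$, and $g:D\to\mathbf R$ is concave. Let $z(x)$ be the least transportation cost of a solution with plan $x$. The optimal value is then
$$OPT=\min_{x\in D}\,\big(g(x)+z(x)\big).$$
An instance is *nonnegative* if all $c_{ij}\ge0$ and $g\ge0$ on $D$. A solution of such an instance is *$\rho$-approximate* if its value is at most $\rho\,OPT$.

A *Monge sequence* [Hof63] is an ordering of the cells of the matrix such that
$$c_{ij}+c_{kl}\le c_{il}+c_{kj}\tag{1.1}$$
whenever $(i,j)$ comes before both $(i,l)$ and $(k,j)$. A matrix with such a sequence has the *Monge property*. We call the matrix *ordered* if (1.1) holds for all $i<k$ and $j<l$. Reading an ordered matrix row by row gives a Monge sequence.

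As in [HH93], $g$ is accessed through an evaluation oracle. An *operation* is an arithmetic operation, a comparison or an evaluation. Our algorithms are deterministic. The lower bounds count only evaluations, in the worst case, and a randomized algorithm must succeed with probability at least $2/3$. Asymptotic statements assume $n\ge2$. We read $1/0$ as $\infty$ and write
$$N=\binom{m+n-1}{m-1}.$$

**Theorem 1.1:** Let $m\ge2$ be fixed.

(i) Every instance of (*PTP*) can be solved exactly with $N$ evaluations. For $m\ge3$ this takes $O(n^{m-1})$ operations.

(ii) For $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximate solution of a nonnegative instance can be found with $O(\varepsilon^{1-m}+\log n)$ evaluations and $O((n+\varepsilon^{1-m})\log^{2m}n)$ operations.

(iii) For $0\le\varepsilon\le1$, every deterministic or randomized algorithm that finds $(1+\varepsilon)$-approximate solutions needs $\Omega(\min\{n,1/\varepsilon\}^{m-1}+\log n)$ evaluations. This holds even on nonnegative instances with an ordered matrix.

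Part (iii) is proved in Section 2, part (i) in Section 3, and part (ii) in Section 4.

## 2. The Oracle Complexity of (*PTP*)

### 2.1 (*PTP*) requires $N$ evaluations

We begin with a production cost that cancels $z$, so that all plans are equally good. We then lower it by hidden amounts in $N$ disjoint regions.

**Theorem 2.1:** Let $n\ge1$ and $0\le\varepsilon\le1/(12mn)$. On nonnegative instances with an ordered matrix, a deterministic $(1+\varepsilon)$-approximation algorithm needs at least $N$ evaluations. A randomized one needs at least $2N/3-1$.

**Proof:** Let $b_j=2^{j-1}$ and $c_{ij}=(i-1)/b_j$. This matrix is ordered. Put $X_t=2^t-1$ for $0\le t\le n$. Let $\varphi$ be the concave piecewise linear function on $[0,B]$ interpolating $\varphi(X_t)=t$. Write $s_i=x_1+\dots+x_i$. In this proof, sums over $i$ run from $1$ to $m-1$.

The transportation cost of a solution equals
$$\sum_i\Big(n-\sum_j\frac1{b_j}\sum_{h\le i}x_{hj}\Big).$$
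The sum over $j$ is at most $\varphi(s_i)$, since it is largest when the $s_i$ units fill the smallest sinks. The northwest corner solution attains this bound for every $i$. Hence
$$z(x)=(m-1)n-\sum_i\varphi(s_i).$$

Define $\lambda_t(s)=t+3\cdot2^{-t-1}(s-X_t)$ and $\gamma_t=\lambda_t-\varphi$. The function $\gamma_t$ is convex and vanishes at $X_t$. Its slopes on the adjacent segments are $-2^{-t-1}$ on the left and $2^{-t-1}$ on the right, so $\gamma_t\ge0$. At the point $X_t+b_{t+1}/3$, both $\gamma_t$ and $\gamma_{t+1}$ equal $1/6$. The sets $\{s:\gamma_t(s)<1/6\}$ are therefore pairwise disjoint.

There are $N$ integer vectors $\mathbf t$ with $0\le t_1\le\dots\le t_{m-1}\le n$. For each of them put
$$\Gamma_{\mathbf t}(x)=\sum_i\gamma_{t_i}(s_i),\qquad R_{\mathbf t}=\{x\in D:\Gamma_{\mathbf t}(x)<1/6\}.$$
The regions $R_{\mathbf t}$ are pairwise disjoint, and $\Gamma_{\mathbf t}$ vanishes at the plan with $s_i=X_{t_i}$.

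Given numbers $\theta_{\mathbf t}\in\{0,\frac1{12},\frac16\}$, let
$$g(x)=1+\min\Big\{\sum_i\varphi(s_i),\ \min_{\mathbf t}\Big(\sum_i\lambda_{t_i}(s_i)-\theta_{\mathbf t}\Big)\Big\}.$$
This function is concave and positive, and
$$g(x)+z(x)=(m-1)n+1-\max\Big\{0,\ \max_{\mathbf t}\big(\theta_{\mathbf t}-\Gamma_{\mathbf t}(x)\big)\Big\}.\tag{2.1}$$
In particular, $\theta_{\mathbf t}$ affects $g$ only inside $R_{\mathbf t}$.

Suppose that $\theta^*=\max_{\mathbf t}\theta_{\mathbf t}$ is positive. Then $OPT=(m-1)n+1-\theta^*<mn$, so $\varepsilon\,OPT<1/12$. By (2.1), the plan of a $(1+\varepsilon)$-approximate solution lies in a region with $\theta_{\mathbf t}=\theta^*$.

Run a deterministic algorithm with all $\theta_{\mathbf t}=1/12$. If it makes fewer than $N$ evaluations, some region $R_{\mathbf t}$ contains none of them. Change $\theta_{\mathbf t}$ to $0$ if the output lies in $R_{\mathbf t}$, and to $1/6$ otherwise. The run is unchanged and its output is now wrong.

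For a randomized algorithm with $Q$ evaluations, set $\theta_{\mathbf t}=1/6$ for one uniformly random $\mathbf t$ and set the others to zero. Fix the random choices of the algorithm. Its run with $\theta\equiv0$ meets at most $Q+1$ regions, counting the output. If $R_{\mathbf t}$ is not among them, the actual run is the same and fails. Hence $(Q+1)/N\ge2/3$. □

### 2.2 Two lower bounds for constant accuracy

**Theorem 2.2:** On nonnegative instances with an ordered matrix and $n\ge2$, a randomized $2$-approximation algorithm needs at least $\log_3(n-1)-1$ evaluations.

**Proof:** Put $H=n4^n$, $b_j=H^j$ and $X_t=b_1+\dots+b_t$. Let $c_{1j}=0$, and let $c_{ij}=3n4^{n-j}/b_j$ for $i>1$. The matrix is ordered. The function $z$ depends only on $x_1$, is nonincreasing in $x_1$, and equals $n(4^{n-t}-1)$ at $x_1=X_t$.

For $1\le t<n$, let $g_t$ be the piecewise linear function of $x_1$ whose value at $X_j$ is $j$ for $0\le j\le t$, and $H$ for $j>t$. Its successive slopes are $H^{-1},\dots,H^{-t}$, then $(H-t)H^{-t-1}$, then zero. Thus it is concave.

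With cost $g_t$, a plan with $x_1=X_t$ shows that $OPT\le n4^{n-t}$. If $x_1\le X_{t-1}$, then $z$ exceeds twice this bound. If $x_1\ge X_{t+1}$, then $g_t$ does. So a $2$-approximate solution has $X_{t-1}<x_1<X_{t+1}$, and one output is correct for at most two values of $t$.

An evaluation with $X_j\le x_1\le X_{j+1}$ has at most three outcomes, according as $t<j$, $t=j$ or $t>j$. For fixed random choices, $Q$ evaluations therefore lead to at most $3^Q$ outputs. Taking $t$ uniformly at random gives $2\cdot3^Q\ge\frac23(n-1)$. □

**Proof of Theorem 1.1 (iii):** Let the algorithm use $Q$ evaluations. The two instances with $c=0$ and $g=x_1$ or $g=B-x_1$ show that $Q\ge1$.

Put $n'=\min\{n,\lfloor1/(12m\varepsilon)\rfloor\}$. If $n'\ge1$, take the instance of Theorem 2.1 with $n'$ sinks, and split its last sink into $n-n'+1$ sinks with the same unit costs. The matrix stays ordered and $z$ is unchanged. Hence
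$$2Q\ge Q+1\ge\frac23\binom{m+n'-1}{m-1}\ge\frac{2(n'+1)^{m-1}}{3\,(m-1)!},$$
which also holds trivially when $n'=0$. Here $n'+1\ge\min\{n,1/\varepsilon\}/(12m)$. Finally, $2Q\ge\log_3(n-1)$ by Theorem 2.2. □

When $m$ is part of the input, the scheme of Section 4 has a factor $m^{O(m)}$. The next theorem shows that no constant ratio can be achieved with $2^{o(m\log m)}n^{O(1)}$ evaluations.

**Theorem 2.3:** Let $\rho\ge1$ and $n=2^m-1$. A randomized $\rho$-approximation algorithm for nonnegative instances needs at least $\frac23m!-1$ evaluations.

**Proof:** Choose $L>\rho m$. The sinks are the nonempty sets $S$ of sources. Sink $S$ has demand $(2L)^{|S|}$, and its unit cost is $0$ from a source in $S$ and $L$ from any other source. Put $A_r=(2L+1)^r-1$, $a_r=A_r-A_{r-1}$, and
$$\mu(x)=\min_{S\ne\emptyset}\ \frac1{A_{|S|}}\sum_{i\in S}x_i .$$
Since $B=A_m$, we have $\mu\le1$. The sinks contained in $S$ have total demand $A_{|S|}$, and they pay $L$ for each unit that comes from outside $S$. For a minimizing $S$ this gives $z(x)\ge LA_{|S|}(1-\mu(x))$. Hence $z+L\mu\ge L$ on $D$.

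For a permutation $\pi$ of the sources, define the concave function
$$g_\pi(x)=\min\Big\{L\mu(x),\ \sum_{r=1}^m x_{\pi(r)}/a_r\Big\}.$$
Serve each sink from the member that comes last in $\pi$. Then $x_{\pi(r)}=a_r$ and the transportation cost is zero, so $OPT\le m$. Every $\rho$-approximate solution thus has its plan in $R_\pi=\{x:g_\pi(x)<L\mu(x)\}$.

If $x\in R_\pi$ and $\mu=\mu(x)$, then $x_{\pi(l)}<L\mu a_l$ for all $l$. For $r\ge2$ it follows that
$$x_{\pi(r)}\ge\mu A_r-\sum_{l<r}x_{\pi(l)}>\mu(A_r-LA_{r-1})\ge L\mu a_{r-1}>x_{\pi(r-1)}.$$
So $x$ determines $\pi$, and the $m!$ regions are disjoint. Outside $R_\pi$ we have $g_\pi=L\mu$. The argument for randomized algorithms in Theorem 2.1 now applies. □

### 2.3 (*PTP*) with separable costs

For exact solution, the exponent $m-1$ persists when $g(x)=\sum_ig_i(x_i)$. The matrix in the next theorem has a Monge sequence, but we do not claim that it is ordered.

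**Theorem 2.4:** Let $n=q\binom m2$ with $q$ a positive integer. A randomized algorithm that solves (*PTP*) exactly, for separable $g$ and matrices with the Monge property, needs at least $\frac13(q+1)^{m-1}-\frac12$ evaluations.

**Proof:** Put $Y=(q+1)^{m-1}$ and $P_m=2Y$. For $h<m$ put $\alpha_h=(q+1)^{h-1}$ and $P_h=4n(q+2)P_{h+1}$.

The sinks $j=1,\dots,n$ correspond to the triples $(h,i,s)$ with $1\le h<i\le m$ and $1\le s\le q$. The demand of $j=(h,i,s)$ is $\alpha_h$ if $i=m$, and $2\alpha_h\alpha_i/P_i$ otherwise. Its costs are
$$c_{kj}=P_k\Big(a_{kj}-\frac j{4n}\Big),\qquad a_{hj}=s-\tfrac12,\quad a_{ij}=0,\quad a_{kj}=q+1\ \text{ for }k\ne h,i.$$

**Claim 1:** The matrix has the Monge property.

**Proof:** List the rows in order, each by increasing cost. If $(h,j)$ comes before $(h,l)$ and $(k,j)$, then $k>h$. Two entries of row $h$ differ by at least $P_h/(4n)$, and two entries of row $k$ differ by at most $(q+2)P_k\le P_h/(4n)$. Hence $c_{hl}-c_{hj}\ge c_{kl}-c_{kj}$. □

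For $h<m$ let
$$g_h(v)=\min_{t\in\{0,\dots,q\}}\big(F_h(t)-P_htv\big),$$
where the constants $F_h(t)$ are chosen below. Given $\theta_0,\dots,\theta_{Y-1}\in\{0,1\}$, let $g_m$ interpolate linearly the values $-y^2-\theta_y$ at $y=0,\dots,Y-1$, and continue it with slope $-2Y$. Its slope between consecutive interpolation points $y$ and $y+1$ lies in $[-2y-2,-2y]$. Thus $g_m$ is concave, with all slopes in $[-P_m,0]$.

For $\mathbf t\in\{0,\dots,q\}^{m-1}$, let $(PTP_{\mathbf t})$ be the problem in which each $g_h$ with $h<m$ is replaced by its affine function of index $t_h$. The objective of (*PTP*) is the minimum of the objectives of these problems.

**Claim 2:** The unique optimal solution of $(PTP_{\mathbf t})$ serves sink $(h,i,s)$ from $h$ if $s\le t_h$, and from $i$ otherwise.

**Proof:** Consider the marginal cost of serving this sink, including production, at any supply levels. From $h$ it is $P_h(s-t_h-\frac12-\frac j{4n})$. This is below $-P_h/2$ if $s\le t_h$, and positive otherwise. From $i$ it lies in $[-(q+1)P_i,0)$. From every other source it is positive. Since $P_h/2>(q+1)P_i$, the stated source is always strictly cheapest. □

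In this solution $x_m=y(\mathbf t)$, where $y(\mathbf t)=\sum_{h<m}\alpha_h(q-t_h)$. The map $\mathbf t\mapsto y(\mathbf t)$ is a bijection onto $\{0,\dots,Y-1\}$. For $i<m$, the supply $x_i$ is a function of $t_i$ plus $\sum_{h<i}2\alpha_h\alpha_i(q-t_h)/P_i$.

Now expand the optimal value of $(PTP_{\mathbf t})$. The transportation cost is a sum of functions of single variables $t_h$. The mixed terms of $-P_it_ix_i$ are $2\alpha_h\alpha_it_ht_i$ for $h<i$, and these cancel the mixed terms of $-y(\mathbf t)^2$. Apart from $-\theta_{y(\mathbf t)}$, only functions of single variables remain. We can therefore choose the $F_h$, independently of $\theta$, so that the optimal value of $(PTP_{\mathbf t})$ is $-\theta_{y(\mathbf t)}$ for every $\mathbf t$.

Let $\theta_y=1$ for just one uniformly random $y$. Then every optimal solution of (*PTP*) has $x_m=y$. An evaluation depends on at most two entries of $\theta$. Comparing with the run for $\theta\equiv0$, as before, shows that $Q$ evaluations succeed with probability at most $(2Q+1)/Y$. □

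## 3. A Strongly Polynomial Algorithm for (*PTP*) with Arbitrary Cost Matrix and Fixed Number of Sources

Subsection 3.1 reduces (*PTP*) to $N$ linear problems with unit demands. Subsection 3.2 shows that nearby problems involve only a few sinks. Subsection 3.3 uses this fact to solve all $N$ problems together.

### 3.1 A Parametric Family

An *assignment* $\sigma$ serves each sink $j$ entirely from one source $\sigma(j)$. Denote its plan by $x(\sigma)$ and its transportation cost by $C(\sigma)$. Its *type* is the vector $k$ with $k_i=|\sigma^{-1}(i)|$. There are $N$ types.

The *weight* of $\sigma$ is $w(\sigma)=\sum_jc_{\sigma(j)j}$, in which the demands do not appear. An assignment is *minimal* if it has least weight among the assignments of its type.

The following lemma is the cell count of [DJS12, Theorem 2.9] in our setting. We give it in a form that needs no nondegeneracy assumption.

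**Lemma 3.1:** Some optimal solution of (*PTP*) is an assignment that is the only minimal assignment of its type.

**Proof:** The polyhedron $E=\{(x,v):x\in D,\ v\ge z(x)\}$ is the convex hull of the points $(x(\sigma),C(\sigma))$ plus the upward vertical ray. The function $g(x)+v$ is concave and increasing in $v$, so it attains its minimum over $E$ at a vertex $(x(\sigma),C(\sigma))$. This vertex is the unique minimizer over $E$ of $p\cdot x+v$ for some $p$.

It follows that $\sigma(j)$ minimizes $c_{ij}+p_i$ over $i$, for each $j$. It does so uniquely, since a tie would give a second minimizer with a different plan. If $\tau\ne\sigma$ has the same type, then
$$w(\tau)-w(\sigma)=\sum_j\big[(c_{\tau(j)j}+p_{\tau(j)})-(c_{\sigma(j)j}+p_{\sigma(j)})\big]>0.\qquad\square$$

It thus suffices to examine one minimal assignment of each type.

### 3.2 A Proximity Property

Let $\sigma$ be minimal of type $k$. For sources $i\ne h$, give each sink $j\in\sigma^{-1}(i)$ the *$(i,h)$-key* $c_{hj}-c_{ij}$. Form a digraph on the sources with an arc $(i,h)$ whenever $k_i>0$. The length of this arc is the least $(i,h)$-key. Since $\sigma$ is minimal, there is no negative cycle.

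Suppose that $k_s>0$. The step **Move**$(s,t)$ finds a shortest simple path from $s$ to $t$. For each arc $(i,h)$ of the path, it reassigns to $h$ a sink attaining the length of that arc. By the successive shortest path theorem [AMO93, Section 9.7], the result is minimal of type $k-e_s+e_t$, where $e_i$ is the $i$th unit vector. Each source loses at most one sink.

We keep one heap for each pair $(i,h)$, a standard device for transportation problems with few sources (see [TN95, Bre08]). On $\nu$ sinks, a move then takes $O(m^3+m^2\log\nu)$ operations with the Bellman–Ford algorithm. This includes updating $x(\sigma)$ and $C(\sigma)$.

For an integer $r\ge1$, let $L_{ih}$ consist of $r$ sinks of $\sigma^{-1}(i)$ with the least $(i,h)$-keys, or of all of $\sigma^{-1}(i)$ if $k_i<r$. Put $L(\sigma,r)=\bigcup_{i\ne h}L_{ih}$. This set has at most $m^2r$ elements.

**Lemma 3.2:** Every type $k'$ with $\|k'-k\|_1\le2r$ has a minimal assignment that agrees with $\sigma$ outside $L(\sigma,r)$.

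**Proof:** Type $k'$ can be reached in at most $r$ moves. So it has a minimal assignment $\tau$ in which, for every $i$, at most $r$ sinks of $\sigma^{-1}(i)$ have left $i$. Among such assignments choose one that differs from $\sigma$ on the fewest sinks outside $L(\sigma,r)$.

Suppose that $j\notin L(\sigma,r)$ has $\sigma(j)=i$ and $\tau(j)=h\ne i$. Then $|L_{ih}|=r$, and at most $r-1$ members of $L_{ih}$ have left $i$. Take $j'\in L_{ih}$ with $\tau(j')=i$, and exchange the sources of $j$ and $j'$ in $\tau$. The type is preserved, and so is the number of sinks that have left each source. The weight does not increase, since the key of $j'$ is at most that of $j$. This contradicts the choice of $\tau$. □

### 3.3 An Algorithm

For $m=2$, applying **Move**$(1,2)$ $n$ times visits all types and recovers the bound of [TDG93]. Assume now that $m\ge3$.

A *slice* is the set of types with given values of $k_4,\dots,k_m$. We divide each slice recursively into the squares
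$$\mathcal Q(k,r)=\{k+a(e_2-e_1)+a'(e_3-e_1):\ a,a'\in\{0,\dots,r-1\},\ a+a'\le k_1\}.$$

During the recursion each sink is either *active* or *frozen*. A record for $\sigma$ stores the active sinks with their sources and heaps. It also stores $k$, $x(\sigma)$ and $C(\sigma)$ for the whole assignment. Moves use active sinks only. The step **Reduce**$(\sigma,r)$ computes $L(\sigma,r)$ in the instance formed by the active sinks, and returns a new record in which only these sinks remain active.

```
Algorithm Exact
begin
1   assign all sinks to source 1 and make them active;
2   call Slices(4);
3   reach the best recorded type by at most n moves and output the result;
end;

Procedure Slices(l)     {acts on the global record σ, with k_2 = k_3 = 0}
begin
4   R ← the least power of 2 greater than k_1;
5   call Square(Reduce(σ, 2R), R);
6   if k_1 > 0 then for i = l to m do
7       begin Move(1,i); call Slices(i); Move(i,1) end;
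end;

Procedure Square(σ, r)  {k is the type of σ}
begin
8   if r = 1 then evaluate g(x(σ)) + C(σ), and record k if best so far
9   else for each a, a' in {0, r/2} with a + a' ≤ k_1 do
    begin
10      τ ← a copy of σ;
11      apply to τ Move(1,2) a times and Move(1,3) a' times;
12      call Square(Reduce(τ, r), r/2);
    end;
end;
```

Figure 1: Algorithm **Exact**

**Theorem 3.3:** Algorithm **Exact** evaluates one minimal assignment of each type and returns an optimal solution.

**Proof:** The calls of **Slices** correspond to the nondecreasing sequences in $\{4,\dots,m\}$ of length at most $n$. Hence each slice is visited once. The global assignment stays minimal, and at line 5 the current slice is $\mathcal Q(k,R)$.

We claim that on entry to **Square**$(\sigma,r)$ the assignment $\sigma$ is minimal, and that every type in $\mathcal Q(k,r)$ has a minimal assignment agreeing with $\sigma$ on the frozen sinks. All types in $\mathcal Q(k,r)$ are within distance $4r$ of $k$. So Lemma 3.2 gives the claim for the call at line 5.

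Assume the claim for some call, and let $k'\in\mathcal Q(k,r)$. Subtracting the counts of frozen sinks from $k'$ leaves a type of the active instance. Every minimal assignment of that type extends, by the frozen sinks, to a minimal assignment of type $k'$.

The moves at line 11 pass only through types in $\mathcal Q(k,r)$. They can therefore be carried out on the active sinks, and $\tau$ is minimal. The square at line 12 is contained in $\mathcal Q(k,r)$. Lemma 3.2, applied to the active instance, now gives the claim for that call.

The squares at line 12 partition $\mathcal Q(k,r)$, so each type reaches line 8 once. By Lemma 3.1, the least value found is $OPT$. If the recorded type has several minimal assignments, their values may differ, so line 3 must recover the one that was evaluated. To ensure this, line 8 also records the serial number of the best evaluation. If the moves at line 3 give a different pair $(x(\sigma),C(\sigma))$, we repeat the enumeration up to that serial number, without calling the oracle, and read the assignment from the global record and the nested records of **Square**. □

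**Theorem 3.4:** For all $m\ge3$, Algorithm **Exact** takes $N$ evaluations and $O(m^3N)$ operations, with an absolute implied constant.

**Proof:** A call of **Square** with side $r$ has at most $2m^2r$ active sinks. Copying, selecting least keys and building heaps take $O(m^3r)$ operations. The call makes $O(r)$ moves. Excluding recursive calls, it therefore takes $O(m^3r\log2r)$ operations.

A slice has at most $(R/r)^2$ calls with side $r$. Their total cost is
$$O\Big(m^3R^2\sum_{r=1,2,4,\dots}\frac{\log2r}{r}\Big)=O(m^3R^2).$$
A slice with $k_1+k_2+k_3=s$ contains $(s+1)(s+2)/2$ types, and $R\le2(s+1)$. Summing over the slices gives $O(m^3N)$.

At line 5 we find the least keys by deleting and reinserting at most $2R$ elements of each global heap. Together with the two moves that enter and leave the slice, this costs $O(m^3R+m^2R\log n)$. The sum of $s+1$ over all slices is the number of types with $k_3=0$, namely
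$$\binom{m+n-2}{m-2}=\frac{m-1}{m+n-1}\,N.$$
So these steps also take $O(m^3N)$ operations in all.

Line 1 and the moves at line 3 take $O(m^3n\log 2n)$ operations, and $N\ge n^2/2$. Repeating the enumeration at most doubles the work. □

The algorithm forms only sums and differences of the numbers $b_j$, $c_{ij}$ and $b_jc_{ij}$, so it is strongly polynomial for fixed $m$. This proves Theorem 1.1 (i).

**Remark:** Together with Theorem 2.1, this shows that the deterministic evaluation complexity of exact (*PTP*) is precisely $N$, for every $m\ge2$ and $n\ge1$.

## 4. A Strongly Polynomial Approximation Scheme for (*PTP*) with Nonnegative Costs and Fixed Number of Sources

Throughout this section the instance is nonnegative. Subsection 4.1 covers all plans within a given transportation budget by a family whose size depends only on $m$ and the accuracy. Subsection 4.2 finds a suitable budget by bisection. Subsection 4.3 bounds the number of operations.

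### 4.1 A Covering Property

We first note why $g$ need not be monotone. Inequalities between vectors are componentwise.

**Lemma 4.1:** If $x,y\in D$, $\eta>0$ and $y\le(1+\eta)x$, then $g(y)\le(1+\eta)g(x)$.

**Proof:** The point $v=((1+\eta)x-y)/\eta$ belongs to $D$, and $x=(y+\eta v)/(1+\eta)$. Apply concavity and $g(v)\ge0$. □

A *capacity vector* is a vector $u\ge0$ with $\sum_iu_i\ge B$. Put
$$\zeta(u)=\min\{z(y):y\in D,\ y\le u\}.$$
This is the value of a linear transportation problem.

Let $S$ be a nonempty proper subset of the sources. Give each unit of demand of sink $j$ the *regret*
$$\max\Big\{0,\ \min_{i\in S}c_{ij}-\min_{i\notin S}c_{ij}\Big\}.$$
Lay out the total demand on $[0,B]$ in nonincreasing order of regret. Let $r_S(t)$ be the regret at position $t$. For $0\le T\le B$ and $v\ge0$ define
$$f_S(T)=\int_T^Br_S(t)\,dt,\qquad \tau_S(v)=\min\{T\in[0,B]:f_S(T)\le v\}.$$
The function $f_S$ is continuous, piecewise linear and nonincreasing, with $f_S(B)=0$.

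**Lemma 4.2:** Suppose that a solution has transportation cost $C$, and that the sources outside $S$ ship $T$ units in total.

(i) $f_S(T)\le C$.

(ii) For $0\le T'\le T$, one can transfer $T-T'$ units from these sources to sources in $S$ at an additional transportation cost of at most $f_S(T')-f_S(T)$.

**Proof:** Since $c\ge0$, each unit shipped from $S$ costs at least its regret. Any $B-T$ units have total regret at least $f_S(T)$. This proves (i).

For (ii), lay out on $[0,T]$ the units shipped from outside $S$, in nonincreasing order of regret. They form a part of the total demand, so the regret at position $t$ is at most $r_S(t)$. Transfer each unit in positions $(T',T]$ to its cheapest source in $S$. Its cost rises by at most its regret. □

We now define the covering family. Fix a budget $Z\ge0$ and an accuracy $0<\eta\le1$. Put $q=\lceil m^2/\eta\rceil$ and
$$G(S,T)=\{lT/q:\ l=0,\dots,q\}\ \cup\ \{\tau_S(lZ/q):\ l=0,\dots,2q\}.$$
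When a quantity is rounded down to this grid, the first part limits how much is transferred and the second part limits the cost of the transfer.

Choose a permutation $\pi$ of the sources, and write $S_i=\{\pi(1),\dots,\pi(i)\}$. Choose also numbers
$$B=T_0\ge T_1\ge\dots\ge T_m=0,\qquad T_i\in G(S_i,T_{i-1})\quad(1\le i<m).$$
These choices define a capacity vector $u$ by
$$u_{\pi(i)}=T_{i-1}-T_i+\frac{m-1}{q}\,T_{i-1},\qquad i=1,\dots,m.\tag{4.1}$$
Let $U(Z,\eta)$ be the set of all vectors obtained in this way. It does not depend on $g$.

**Theorem 4.3:** The set $U(Z,\eta)$ has at most $(5m^3/\eta)^{m-1}$ elements. For every $x\in D$ with $z(x)\le Z$, it contains a vector $u$ such that
$$u\le(1+\eta)x\qquad\text{and}\qquad\zeta(u)\le z(x)+\eta Z.$$

**Proof:** There are at most $m!\,(3q+2)^{m-1}$ choices. The size bound follows from $m!\le m^{m-1}$ and $3q+2\le5m^2/\eta$.

Start from a solution with plan $x$ and transportation cost $z(x)$. We modify it in stages $i=1,\dots,m-1$, choosing $\pi(i)$ and $T_i$ in stage $i$. The following conditions hold before stage $i$, with $S_0=\emptyset$:

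(a) the sources outside $S_{i-1}$ ship exactly $T_{i-1}$ units in total;

(b) each source $h\notin S_{i-1}$ ships at most $x_h$;

(c) the transportation cost is at most $z(x)+(i-1)Z/q$, and hence at most $2Z$.

Let $\pi(i)$ be a source outside $S_{i-1}$ with the largest current supply, and call this supply $a_i$. By (a) and (b),
$$T_{i-1}/m\le a_i\le x_{\pi(i)}.\tag{4.2}$$
The sources outside $S_i$ ship $T=T_{i-1}-a_i$ units. Let $T_i$ be the largest element of $G(S_i,T_{i-1})$ not exceeding $T$, and put $\Delta_i=T-T_i$. The first part of the grid gives
$$0\le\Delta_i\le T_{i-1}/q.\tag{4.3}$$

By (c) and Lemma 4.2 (i), $f_{S_i}(T)\le2Z$. Let $l$ be the least integer in $[0,2q]$ with $f_{S_i}(T)\le lZ/q$. Then $\tau_{S_i}(lZ/q)$ is a grid point not exceeding $T$, so it does not exceed $T_i$. Consequently
$$f_{S_i}(T_i)\le lZ/q\le f_{S_i}(T)+Z/q.$$
By Lemma 4.2 (ii), we can transfer $\Delta_i$ units into $S_i$ at additional cost at most $Z/q$. This restores (a), (b) and (c) with $i+1$ in place of $i$.

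After the last stage, let $\pi(m)$ be the remaining source, and put $a_m=T_{m-1}$ and $\Delta_m=0$. Then (4.2) and (4.3) hold for $i=m$ as well. The vector (4.1) satisfies
$$u_{\pi(i)}=a_i+\Delta_i+\frac{m-1}{q}\,T_{i-1}.$$

The final supply of $\pi(i)$ is at most $a_i+\sum_{l\ge i}\Delta_l$. Since $\Delta_l\le T_{i-1}/q$ for $l>i$, this is at most $u_{\pi(i)}$. The final solution therefore respects the capacities, and
$$\zeta(u)\le z(x)+(m-1)Z/q\le z(x)+\eta Z.$$
Finally, (4.2) and (4.3) give
$$u_{\pi(i)}\le a_i+\frac mq\,T_{i-1}\le\Big(1+\frac{m^2}q\Big)a_i\le(1+\eta)\,x_{\pi(i)}.\qquad\square$$

### 4.2 An Algorithm

The procedure **Cover** in Figure 2 tries every vector of $U(Z,\eta)$. Call a budget $Z$ *high* if **Cover**$(Z,1)$ returns a solution of value at most $3Z$, and *low* otherwise. This test need not be monotone in $Z$. The bisection at line 4 only maintains a low left endpoint and a high right endpoint.

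```
Algorithm Approx(ε)
begin
1   W ← the sorted set of 0 and all numbers 2^l b_j c_ij, 0 ≤ l ≤ ⌈log_2 n⌉;
2   if 0 is high then return Cover(0, 1);
3   if max W is low then return Cover(max W, ε/7);
4   find by bisection consecutive elements Z' < Z'' of W
        with Z' low and Z'' high;
5   return the better of Cover(Z', ε/7) and Cover(3Z'', ε/7);
end;

Procedure Cover(Z, η)
begin
6   for each u in U(Z, η) do
7       find a plan y ≤ u with z(y) = ζ(u), and evaluate g(y) + ζ(u);
8   return the best solution found;
end;
```

Figure 2: Algorithm **Approx**

**Theorem 4.4:** For all $m\ge2$ and $0<\varepsilon\le1$, Algorithm **Approx** returns a $(1+\varepsilon)$-approximate solution of a nonnegative instance. The number of evaluations is at most
$$2\,(35m^3/\varepsilon)^{m-1}+O\big((5m^3)^{m-1}\log(mn)\big).$$

**Proof:** By Lemma 3.1 there is an optimal assignment. Let $x^*$ be its plan and $z^*=z(x^*)$ its transportation cost. Since $g\ge0$, we have $z^*\le OPT$.

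If $Z\ge z^*$, then Theorem 4.3 and Lemma 4.1 show that **Cover**$(Z,\eta)$ returns a value of at most
$$(1+\eta)g(x^*)+z^*+\eta Z\le(1+\eta)\,OPT+\eta Z.\tag{4.4}$$
In particular every $Z\ge OPT$ is high. Thus a low budget satisfies $Z<OPT$. A high budget satisfies $OPT\le3Z$ by definition.

The set $W$ contains an element $Z^*$ with $z^*\le Z^*\le2z^*$. This is clear if $z^*=0$. Otherwise $z^*$ is a sum of $n$ terms $b_jc_{ij}$, and we double the largest term until it is at least $z^*$.

A solution returned at line 2 has value zero and is optimal. In the other cases, by (4.4), it suffices to show that **Cover**$(Z,\varepsilon/7)$ is called for some $Z$ with $z^*\le Z\le6\,OPT$.

At line 3 we have $z^*\le Z^*\le\max W<OPT$. At line 5, either $Z^*\le Z'$ or $Z^*\ge Z''$. In the first case $z^*\le Z'<OPT$. In the second case
$$z^*\le OPT\le3Z''\le3Z^*\le6\,OPT.$$

There are $O(\log|W|)=O(\log(mn))$ calls of **Cover** with $\eta=1$, and at most two with $\eta=\varepsilon/7$. The count now follows from Theorem 4.3. □

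**Remark:** Line 7 can be carried out by a strongly polynomial minimum cost flow algorithm [Orl93]. The scheme then takes $(m/\varepsilon)^{O(m)}n^{O(1)}$ operations, with an exponent of $n$ independent of $m$. By Theorem 2.3, the factor $m^{O(m)}$ cannot be replaced by $m^{o(m)}$.

### 4.3 The Running Time

The transportation problems at line 7 differ only in their capacities. For fixed $m$, one data structure solves each of them in polylogarithmic time.

We use range trees [Ben80]. For fixed $d$, they preprocess $n$ weighted points of $\mathbf R^d$ in $O(n\log^dn)$ operations, and return the total weight in any product of intervals in $O(\log^dn)$ operations. We combine them with a recursion on the dimension of the kind used in fixed-dimensional linear programming [Meg84].

**Lemma 4.5:** Let $m$ be fixed. After $O(n\log^mn)$ operations of preprocessing, one can compute, for any capacity vector $u$, the value $\zeta(u)$ and a plan attaining it in $O(\log^{2m-1}n)$ operations. The shipments take $O(n)$ further operations.

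**Proof:** By linear programming duality, $\zeta(u)$ is the maximum over $p\ge0$ of the concave function
$$\Phi(p)=\sum_jb_j\min_i(c_{ij}+p_i)-u\cdot p.$$
Let $\bar c=\max c_{ij}$. Subtracting $\min_ip_i$ from every coordinate does not decrease $\Phi$, because $\sum_iu_i\ge B$. Once some coordinate is zero, truncating the coordinates at $\bar c$ leaves each inner minimum unchanged. Hence we may restrict $p$ to the box $K=[0,\bar c]^m$.

For a nonempty set $S$ of sources, let $J_S(p)$ be the set of sinks for which $c_{ij}+p_i$ is minimized exactly on $S$. Fix $i\in S$. Then $j\in J_S(p)$ if and only if $c_{hj}-c_{ij}$ equals $p_i-p_h$ for $h\in S$, and exceeds $p_i-p_h$ for $h\notin S$.

For each $i$, build a range tree on the points $(c_{hj}-c_{ij})_{h\ne i}$, with the weights $b_j$ and $b_jc_{ij}$. These trees give the total demand of every $J_S(p)$, and the value $\Phi(p)$, in $O(\log^{m-1}n)$ operations.

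Next consider the hyperplanes $p_i-p_h=c_{hj}-c_{ij}$, $p_i=0$ and $p_i=\bar c$. They form $O(m^2)$ parallel families, and $\Phi$ is affine on each cell of their arrangement. Sort the distinct right hand sides of each family in advance.

We claim that if $F$ is an affine subspace of dimension $d$ meeting $K$, then $\Phi$ can be maximized on $F\cap K$ with $O(\log^dn)$ computations of $\Phi$. The case $d=0$ is immediate. For $d>0$, the maximum is attained at a vertex of the subdivision that the arrangement induces on $F\cap K$. This vertex lies on a hyperplane whose linear form $\ell$ is not constant on $F$.

For each family with such a form, the function
$$a\mapsto\max\{\Phi(p):p\in F\cap K,\ \ell(p)=a\}$$
is concave on the interval $\ell(F\cap K)$. This interval is found by linear programs of constant size. Bisection, comparing the values at consecutive right hand sides in the interval, finds the best of them with $O(\log n)$ calls in dimension $d-1$. Taking the best result over the families proves the claim.

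Taking $F=\mathbf R^m$, we obtain an optimal $p$ in $O(\log^{2m-1}n)$ operations. By complementary slackness, a solution with plan $y\le u$ is optimal if and only if it serves each $J_S(p)$ from $S$ alone and has $y_i=u_i$ whenever $p_i>0$. Merge each $J_S(p)$ into one sink. These conditions then form a feasible linear system of constant size, and its solution gives $y$. The shipments are recovered by dividing those of each merged sink in proportion to the demands. □

**Proof of Theorem 1.1 (ii):** Theorem 4.4 gives the accuracy and the number of evaluations.

Sorting $W$ takes $O(n\log^2n)$ operations, and tabulating the functions $f_S$ takes $O(n\log n)$. Each choice of $\pi,T_1,\dots,T_{m-1}$ can then be generated in $O(\log n)$ operations, by computing $\tau_S$ with bisection. There are $O(\varepsilon^{1-m}+\log n)$ such choices in all. We apply Lemma 4.5 to each resulting capacity vector and recover the shipments only for the final solution. The total is
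$$O\big(n\log^mn+(\varepsilon^{1-m}+\log n)\log^{2m-1}n\big)=O\big((n+\varepsilon^{1-m})\log^{2m}n\big).$$

Each capacity, price and plan is obtained by a bounded number of rational operations from sums of the numbers $b_j$, $c_{ij}$ and $b_jc_{ij}$, and from integers of order at most $n+1/\varepsilon$. For rational data these quantities have polynomial length, so the scheme is strongly polynomial. □

## 5. Open Problems

For fixed $m\ge3$, Algorithm **Exact** is optimal in operations as well as in evaluations. The operation count of Algorithm **Approx** still contains logarithmic factors. Can it be reduced to $O(n+\varepsilon^{1-m})$?

For variable $m$ and constant $\varepsilon$, Theorems 2.3 and 4.4 determine the dependence on $m$ only as $m^{\Theta(m)}$. We do not know the best constant in the exponent.

All our lower bounds rely on the oracle. It remains open whether the exponent $m-1$ can be lowered for a particular explicit cost, such as $g(x)=-\sum_ix_i^2$ or $g(x)=\sum_i\sqrt{x_i}$.
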